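# A Short Convexity Proof of Variational Bayes Shrinkage in a Linear Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the automatic relevance determination model of a linear inverse problem, written as a product of parameters with normal priors, with known noise variance and a fully factorized trial posterior. Nakajima and Watanabe showed that its variational Bayes (VB) estimator equals, at each site and up to $O_p(n^{-1})$, a positive-part James-Stein type shrinkage of the least squares fit to the residual left by the other sites. Their proof, and the later exact analyses, solve a coupled system of stationarity equations. In this paper, we give a proof that avoids this system. After one square is completed, a change of variables turns the free energy of a single site into a sum of two convex functions of one variable, to be minimized over a triangle. The shrinkage factor, its threshold, and the optimality of the solution are read off together. We obtain the theorem for any lead field matrix and any sample size, with a sharp nonrandom bound on the remainder.

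## 1 Introduction

The variational Bayes (VB) approach [1] replaces the Bayes posterior distribution with the best member of a factorized family. In models whose parameters enter through products, this replacement often sets redundant components exactly to zero. An example is the automatic relevance determination model (ARD) [2], which has been used to estimate brain currents from magnetoencephalography data [3]. Nakajima and Watanabe [4] explained the effect in a simplified ARD. Their main theorem says that the VB estimator at each site is asymptotically a positive-part James-Stein (JS) type shrinkage [5] of a residual fit.

The proof outlined in [4] solves the stationarity equations for the posterior variances, substitutes the resulting radicals, and solves three further nonlinear equations asymptotically. The same calculation was later refined for matrix factorization, of which one site of the ARD is the single-row case. Nonasymptotic bounds were obtained in [6], the global solution was expressed through a quartic equation in [7], and a simple closed form was derived in [8] (see also [9]). The shortest complete route to the theorem that we know of is to specialize the derivation in [8, 9]. It still requires solving the coupled equations for both a zero and a nonzero solution, and then deciding which of the two is the minimizer.

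In this paper, we show that the problem at one site is convex in suitable coordinates, which makes these steps unnecessary. The closed form and the error bound that result are special cases of those in [8] and [6]. Our contribution is the proof, which uses no result from those papers or from [4].

Section 2 recalls the VB approach, and Section 3 specifies the model. In Section 4, we write the free energy in terms of means and variances. The theorem and its proof are in Section 5. Section 6 compares the proof with earlier work and notes some consequences, and Section 7 concludes.

## 2 Variational Bayes Approach

Let $\phi(\theta)$ be a prior density and $\ell(\theta)$ the likelihood of the training samples. The generalized free energy of a trial density $r$ is

$$\bar F(r)=K(r\|\phi)-\langle\log \ell(\theta)\rangle_r, \tag{1}$$

where $\langle\cdot\rangle_r$ is the expectation under $r$, and $K(r\|\phi)=\langle\log(r/\phi)\rangle_r$ is the Kullback-Leibler divergence. A *VB posterior* is a minimizer of $\bar F$ within a prescribed family. The *VB estimator* of a quantity is its mean under a VB posterior.

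## 3 Model

We use the model of [4, Section 4.2]. There are $M$ sites and $U\ge1$ points of time. The current at site $m$ is the time series $b_ma_m$, where $b_m\in\mathbb R$ and $a_m=(a_m^{(1)},\dots,a_m^{(U)})^\top\in\mathbb R^U$. We observe

$$y_i^{(u)}=\sum_{m=1}^M v_m\,b_m a_m^{(u)}+\text{noise},\qquad i=1,\dots,n,\quad u=1,\dots,U. \tag{2}$$

The noise vectors are independent and subject to $\mathcal N(0,\sigma_y^2I_N)$, with $\sigma_y^2>0$ known. The columns $v_1,\dots,v_M\in\mathbb R^N$ of the lead field matrix are known and arbitrary, so the problem may be ill-posed. Under the prior, all the scalar parameters are independent, with

$$a_m^{(u)}\sim\mathcal N(0,c_a^2),\qquad b_m\sim\mathcal N(0,c_b^2),\qquad 0<c_a,c_b<\infty .$$

## 4 Setting

### 4.1 Restriction on Posterior Distribution

As in [4], the trial family consists of all densities under which the scalar parameters are independent. Let $\alpha_m\in\mathbb R^U$ be the mean of $a_m$, and $s_{mu}$ the variance of $a_m^{(u)}$. Let $\beta_m$ and $t_m$ be the mean and the variance of $b_m$. These moments are finite whenever $\bar F$ is finite.¹ The mean of the current is $w_m=\beta_m\alpha_m$.

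For a density $r$ on $\mathbb R$ with mean $\mu$ and variance $s$,

$$2K(r\|\mathcal N(0,c^2))=2K(r\|\mathcal N(\mu,s))+\frac{\mu^2+s}{c^2}-\log\frac{s}{c^2}-1. \tag{3}$$

By independence, $\langle\log\ell\rangle_r$ depends only on the means and the variances. Hence, replacing a non-normal factor with the normal one having the same two moments strictly decreases $\bar F$, and it suffices to minimize over normal factors.

For these, $2\bar F$ is, up to a constant, a nonnegative continuous expected squared error plus one term $(\mu^2+s)/c^2-\log s$ for each scalar parameter. Each such term has compact sublevel sets in $\mathbb R\times(0,\infty)$. Therefore, a VB posterior exists.

¹ The term $-\log\ell$ is bounded below, and for each factor $K(r\|\mathcal N(0,c^2))=K(r\|\mathcal N(0,2c^2))+\langle x^2\rangle_r/(4c^2)-\frac12\log2$.

### 4.2 Free Energy of a Single Site

Define $j_m\in\mathbb R^U$ by $j_m^{(u)}=n^{-1}\sum_{i=1}^n v_m^\top y_i^{(u)}$, and put

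$$\lambda_m=\frac{n\|v_m\|^2}{\sigma_y^2},\qquad z_m=\frac{1}{\|v_m\|^2}\Big(j_m-\sum_{m'\ne m}(v_m^\top v_{m'})\,w_{m'}\Big), \tag{4}$$

with $z_m=0$ if $v_m=0$. The vector $z_m$ is the least squares fit at site $m$ to the residual left by the other sites, as in [4, Eq.(24)].

Fix the factors of all the sites except $m$, which fixes $z_m$, and drop the index $m$. Expanding the squared error and using Eq.(3), we find that $2\bar F$ is a constant plus

$$\begin{aligned}G={}&\Big(c_a^{-2}+\lambda(\beta^2+t)\Big)\Big(\|\alpha\|^2+\sum_{u=1}^U s_u\Big)-2\lambda\beta\,z^\top\alpha\\&-\sum_{u=1}^U\log s_u+\frac{\beta^2+t}{c_b^2}-\log t .\end{aligned} \tag{5}$$

In particular, every VB posterior minimizes $G$ at every site.

## 5 Theoretical Analysis

### 5.1 Variational Bayes Solution

Write $(x)_+=\max(0,x)$. The positive-part JS type shrinkage operator with degree $\chi>0$ is

$$\mathcal S(z;\chi)=\Big(1-\frac{\chi}{n\|z\|^2}\Big)_+z,\qquad \mathcal S(0;\chi)=0 .$$

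**Theorem 1.** *In the setting of Sections 3 and 4.1, take any $n\ge1$, any data, and any VB posterior. Let $\hat w_m$ be the VB estimator of the current at site $m$, and evaluate $z_m$ at that posterior. If $v_m=0$, then $\hat w_m=0$. If $v_m\ne0$, then*

$$\hat w_m=\mathcal S\Big(z_m;\frac{\sigma_y^2(U+\epsilon_m)}{\|v_m\|^2}\Big),\quad\text{where }\ \epsilon_m\ge0,\quad \epsilon_m(\epsilon_m+U-1)=\frac{\|z_m\|^2}{c_a^2c_b^2}, \tag{6}$$

*and consequently*

$$\Big\|\hat w_m-\mathcal S\Big(z_m;\frac{\sigma_y^2U}{\|v_m\|^2}\Big)\Big\|\le\frac{\sigma_y^2}{n\,c_ac_b\|v_m\|^2}. \tag{7}$$

The right-hand side of Inequality (7) is a nonrandom multiple of $n^{-1}$. Thus, the theorem contains Theorem 1 of [4], which asserts that the difference is $O_p(n^{-1})$.

(Proof) If $v=0$, then $\lambda=0$, and Eq.(5) is minimized only when $\alpha=0$ and $\beta=0$. Assume that $v\neq0$, and put

$$T=\lambda\|z\|^2,\qquad k=(\lambda c_a^2c_b^2)^{-1},\qquad P=c_a^{-2}+\lambda t+\lambda\beta^2 .$$

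*Completing the square.* The terms of $G$ that involve $\alpha$ or $s_u$ are

$$P\|\alpha\|^2-2\lambda\beta z^\top\alpha+\sum_u(Ps_u-\log s_u).$$

Their unique minimizer is $\alpha=\lambda\beta z/P$, $s_u=1/P$. At this point,

$$w=\frac{\lambda\beta^2}{P}\,z,\qquad G=U+U\log P-T\,\frac{\lambda\beta^2}{P}+\frac{\beta^2+t}{c_b^2}-\log t. \tag{8}$$

*Changing the variables.* Use as coordinates the fractions of $P$ contributed by its three summands:

$$p=\frac{c_a^{-2}}{P},\qquad q=\frac{\lambda t}{P},\qquad 1-p-q=\frac{\lambda\beta^2}{P}. \tag{9}$$

This maps $\{(\beta^2,t):\beta^2\ge0,\ t>0\}$ bijectively onto the triangle $D=\{p>0,\ q>0,\ p+q\le1\}$, with inverse

$$\beta^2=\frac{1-p-q}{\lambda c_a^2p},\qquad t=\frac{q}{\lambda c_a^2p}. \tag{10}$$

Substituting Eq.(10) and $P=1/(c_a^2p)$ into Eq.(8) gives $w=(1-p-q)z$ and $G=g(p,q)+\text{const.}$, where

$$g(p,q)=\Big[Tp+\frac kp-(U-1)\log p\Big]+\big[Tq-\log q\big]. \tag{11}$$

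*Minimizing.* Both brackets are strictly convex. Their derivatives vanish exactly when

$$Tp=U-1+k/p,\qquad Tq=1 .$$

If $T=0$, there is no such point. If $T>0$, the first equation, multiplied by $k/p$, says that $k/p$ is the root $\epsilon$ in Eq.(6). So there is exactly one critical point with $p,q>0$, and it satisfies $p+q=(U+\epsilon)/T$.

If $T>U+\epsilon$, this point lies in $D$ and is the unique minimizer. Otherwise, $g$ has no critical point in the interior of $D$, so the minimizer lies on the edge $p+q=1$. Hence $\hat w=0$ if $T=0$, and

$$\hat w=\Big(1-\frac{U+\epsilon}{T}\Big)_+z$$

if $T>0$. This is Eq.(6).

Finally, Eq.(6) gives $\epsilon\le\|z\|/(c_ac_b)$, because $U\ge1$. For $z\ne0$, deleting $\epsilon$ from the last display therefore changes it by at most $\epsilon\|z\|/T\le1/(\lambda c_ac_b)$ in norm. This is Inequality (7), which is trivial for $z=0$. (Q.E.D.)

### 5.2 Single Point of Time

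The second theorem of [4] follows at once.

**Theorem 2.** *In the setting of Theorem 1, if $U=1$ and $v_m\ne0$, then*

$$\hat w_m=\operatorname{sign}(z_m)\Big(\big|\mathcal S(z_m;\sigma_y^2/\|v_m\|^2)\big|-\frac{\sigma_y^2}{n\,c_ac_b\|v_m\|^2}\Big)_+ . \tag{12}$$

(Proof) Here $\epsilon=|z|/(c_ac_b)$. For $z\neq 0$, Eq.(6) gives $|\hat w|=(x-\delta)_+$ with $x=|z|-1/(\lambda|z|)$ and $\delta=1/(\lambda c_ac_b)$. Since $\delta>0$, this equals $((x)_+-\delta)_+$. For $z=0$, both sides of Eq.(12) vanish. (Q.E.D.)

## 6 Discussion

### 6.1 Comparison with Earlier Proofs

The analyses in [4, 6–9] start from the stationarity equations, as does the recent study of one-component Bayesian principal component analysis in [10]. These equations alone cannot yield Theorem 1, because they always have a solution in which all the means vanish. (Set the means to zero, minimize over the variances, and note that $\bar F$ is unchanged when all the means change sign.) A proof along those lines must therefore determine when a nonzero solution exists, and then show that the zero solution is not optimal in that case.

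In the coordinates of Eq.(9), the equations decouple, and the set $\beta=0$ becomes an edge of a convex domain. Both questions reduce to whether one point lies inside the triangle. We need no variances of the zero solution, no Hessian of the coupled problem, no comparison of free energies, and no asymptotic expansion. The saving does not come from having a single row: Appendix A applies the same substitution to a rank-one factorization of a matrix.

The preliminary steps are standard. Reducing to one component by means of residuals is the usual backfitting device (see, for example, [11]), and existence of a minimizer in a related model is proved in [10]. Eliminating one factor of a bilinear objective is also well known. The closest use of it that we know is in [12], for a linear variational autoencoder in which one factor is point-estimated. We have not found the substitution (9) or the separable convex form (11) in earlier work.

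### 6.2 Features

*Origin of the degree of shrinkage.* The fractions $p$ and $q$ are what is removed from $z$. Above the threshold, they equal $(U-1+\epsilon)/T$ and $1/T$. The JS constant $U$ is thus the sum of the coefficients of the two logarithms in Eq.(11), and the correction $\epsilon$ comes from the term $k/p$.

*Sharpness.* Take $M=1$, so that $z$ is determined by the data and can be any vector. When $T>U+\epsilon$, the left-hand side of Inequality (7) is exactly $\epsilon/(\lambda\|z\|)$. For fixed $z\ne0$, this is of exact order $n^{-1}$. Moreover, $\epsilon/\|z\|\to1/(c_ac_b)$ as $\|z\|\to\infty$, so the constant cannot be reduced for any $U$.

*Local minimizers.* Theorem 1 also holds at every local minimizer of $\bar F$ over the means and variances of normal factors. Since $G$ is strictly convex in $(\alpha,s)$, these variables take the values used in Eq.(8). With the sign of $\beta$ fixed, all the parameters of the site then depend continuously on $(p,q)\in D$. So $(p,q)$ is a local minimizer of $g$ on $D$, and by convexity a global one. If $v=0$, then $G$ is itself strictly convex.

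## 7 Conclusions and Future Work

We have proved the shrinkage theorem of [4], with an explicit remainder, by rewriting the free energy of one site as a separable convex function on a triangle. The convexity concerns one site at a time. As in [4], $z_m$ depends on the estimates at the other sites, so Eq.(6) is in general a system of fixed-point equations, and we make no claim that its solution is unique. Describing the joint solutions for nonorthogonal lead fields is left for future work.

## A Rank-One Matrix Factorization

Let an $L\times U$ matrix $Z$, with $L\le U$, be modeled as $ba^\top$ plus independent normal noise of variance $1/\lambda$. Take the priors $\mathcal N(0,c_a^2I_U)$ and $\mathcal N(0,c_b^2I_L)$, and the trial factors $\mathcal N(\alpha,sI_U)$ and $\mathcal N(\beta,tI_L)$. With $P=c_a^{-2}+\lambda Lt+\lambda\|\beta\|^2$, twice the free energy is a constant plus

$$P(\|\alpha\|^2+Us)-2\lambda\beta^\top Z\alpha-U\log s+\frac{\|\beta\|^2+Lt}{c_b^2}-L\log t .$$

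Minimizing over $\alpha$ and $s$ gives $\alpha=\lambda Z^\top\beta/P$ and $s=1/P$. The direction of $\beta$ then enters only through $-\lambda^2\|Z^\top\beta\|^2/P$, so $\beta$ is a multiple of a unit left singular vector $e$ for the largest singular value $\gamma$, which we assume positive.

Put $T=\lambda\gamma^2$, $k=(\lambda c_a^2c_b^2)^{-1}$, $p=c_a^{-2}/P$, and $q=\lambda Lt/P$. Then $\beta\alpha^\top=(1-p-q)\,ee^\top Z$, and the function to be minimized over $D$ is

$$\Big[Tp+\frac kp-(U-L)\log p\Big]+\big[Tq-L\log q\big].$$

The minimization step of Theorem 1 applies with $Tq=L$ and $\epsilon(\epsilon+U-L)=\gamma^2/(c_a^2c_b^2)$. It gives

$$1-p-q=\left(1-\frac{U+L+\sqrt{(U-L)^2+4\gamma^2/(c_a^2c_b^2)}}{2\lambda\gamma^2}\right)_+,$$

which is the shrinkage factor of [8].
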